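# Plug-in segmentation of images with a curved boundary: the exact excess risk on the pixel grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the segmentation of an image of $N$ pixels whose mixture weight jumps across a $C^5$ boundary with non-vanishing curvature. The rate usually attached to a regular grid is $N^{-1/2}$. We show that the minimax excess Hamming risk is of order at most $N^{-3/4}$, that no amount of smoothness improves this order in general, and we find the exact local constant. It is an integral over the points where the affine normal of the boundary has a rational direction. A plug-in procedure with three weights attains it. The proof rests on a new and sharp asymptotic bound for the number of lattice points close to a smooth curve.

## 1 Introduction

We work in the segmentation model of Girard [4]. The unit square is cut into $N=n^2$ pixels. Their centres $(x_i,y_i)$ are the points of $(0,1)^2$ whose *integer coordinates*
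$$(m_1,m_2)=(nx-\tfrac12,\;ny-\tfrac12)$$
belong to $\mathbb Z^2$. The pixels carry independent pairs $(X[i],Y[i])$. The hidden label $Y[i]\in\{0,1\}$ equals $0$ with probability $\pi_i$. Given $Y[i]=j$, the observation $X[i]$ has law $P_j$, where $P_0\ne P_1$ are arbitrary laws on a space $\mathcal X$. The weights form a boundary fragment: for two levels $a\neq b$ in $[0,1]$ and an unknown function $f$,
$$\pi_i=a\ \text{ if } y_i\le f(x_i),\qquad \pi_i=b\ \text{ otherwise.}$$

Let $d_H$ be the normalized Hamming distance and $g^*$ the optimal procedure when $f$ is known. For a possibly randomized procedure $g$ and a class $\mathcal F$ of boundaries, put
$$\mathcal S_f(g)=\mathbb E\,d_H(g(X),Y)-\mathbb E\,d_H(g^*(X),Y),\qquad \mathcal R_N(\mathcal F)=\inf_g\sup_{f\in\mathcal F}\mathcal S_f(g).$$

**The question.** The bound stated in [4] for the plug-in rule built on the mixlets of Kolaczyk et al. [10] is $(\log N/N)^{1/2}$. Smoothness alone cannot improve the exponent, since a nearly horizontal boundary can pass above or below each of the $n$ centres of a row. But the Hamming loss sees only the centres, and a curved boundary cannot follow a row. What is the excess risk when the boundary is curved, and which boundaries are then the hard ones?

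**Assumption 1.** For an integer $k\ge5$, the class $\mathcal F$ is a bounded subset of $C^k[0,1]$. There is $\kappa>0$ such that $0<f<1$ and $f''\ge\kappa$ for all $f\in\mathcal F$.

**Rate and constant.** The affine normal of the graph of $f$, that is, the axis direction of its osculating parabola, is
$$\nu_f=(-f''',\;3f''^2-f'f''').$$
Let $\mathcal V$ be the set of primitive vectors of $\mathbb Z^2$, up to sign. If $\nu_f(x)$ is parallel to some $v\in\mathcal V$, put
$$\omega_f(x)=\sqrt{\frac{f''(x)}{|v_2-v_1f'(x)|}}=\sqrt{\frac{|\nu_f(x)|}{3f''(x)\,|v|}},\tag{1}$$
and put $\omega_f(x)=0$ otherwise. We prove that the local minimax excess risk at $f$ is
$$\big(r^*A(f)+o(1)\big)N^{-3/4},\qquad A(f)=\frac2{\sqrt3}\int_0^1\omega_f(x)\,dx,$$
where $r^*$ is the minimax regret on a single pixel.

**Earlier work.** For the area loss and Hölder balls, Korostelev and Tsybakov [12] showed that a regular design cannot beat $N^{-1/2}$, while a random design gives $N^{-k/(k+1)}$. Recent work such as [9] also uses random designs. On the grid, the enumeration of digital convex polygons in [7] leads, by a union bound, to the Hamming rate $N^{-2/3}$. We know of no earlier statement of the exponent $3/4$ or of its constant.

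The number of lattice points on the $n$-fold dilation of a strictly convex arc is $O(n^{2/3})$ by Jarník [8]. It is $O(n^{3/5+\epsilon})$ for $C^3$ arcs by Swinnerton-Dyer [14], and $O(n^{1/2+\epsilon})$ for $C^\infty$ arcs by Bombieri and Pila [1]. Huxley [6] adapted the method of [1] to points close to a curve. The strongest result we know is that of Chen, Xi and Yang [3]. They obtain $O(n^{1/2+\epsilon})$ uniformly for $C^4$ graphs, with no lower bound on the curvature, and show that $\epsilon$ cannot be dropped in that generality. Under Assumption 1 we remove $\epsilon$, find the best constant, and allow points close to the curve.

**Organization.** Section 2 gives the procedure and the main results. Section 3 deals with the learning step and Section 4 with examples. We conclude in Section 5, and Section 6 contains the proofs.

## 2 Algorithm and main result

In this section $P_0,P_1,a,b$ are known. The constants in $\lesssim$ and $O(\cdot)$ never depend on $n$ or on $f\in\mathcal F$.

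### 2.1 A single pixel

A test is a function $\psi:\mathcal X\to[0,1]$, the probability of answering $1$. Its error under the weight $t$ is
$$R(t,\psi)=t\int\psi\,dP_0+(1-t)\int(1-\psi)\,dP_1.$$
With $\eta=dP_1/d(P_0+P_1)$, the minimum $R^*(t)$ is attained by the plug-in test $\psi_t=\mathbf 1_{\eta>t}$. Let $r(t,\psi)=R(t,\psi)-R^*(t)$. The minimax theorem gives
$$r^*:=\min_\psi\max_{t\in\{a,b\}}r(t,\psi)=\max_{0\le\sigma\le1}\big\{R^*(\sigma a+(1-\sigma)b)-\sigma R^*(a)-(1-\sigma)R^*(b)\big\}.\tag2$$
Let $\psi_*$ and $\sigma^*$ attain these extrema. Then $\psi_*$ is a plug-in test for the weight $t^*=\sigma^*a+(1-\sigma^*)b$, possibly randomized on ties. We have $r^*>0$ unless one test is optimal for both levels.

### 2.2 Selection of a boundary with an undecided band

For $0<\delta\le1$ let
$$B_n(f,\delta)=\{i:\ |y_i-f(x_i)|\le\delta\}.$$
By [11], $\mathcal F$ has a $\delta/2$-net $\mathcal M\subset\mathcal F$ for the uniform norm with $\log|\mathcal M|\lesssim\delta^{-1/k}$. Each $u\in\mathcal M$ divides the pixels into the band $B_u=B_n(u,\delta/2)$, the set $B_u^+$ above it and the set $B_u^-$ below it.

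Write $\mathbb E_t$ for the expectation under $tP_0+(1-t)P_1$. The bounded function
$$z=\frac{\psi_{1/2}-\mathbb E_b\psi_{1/2}}{\mathbb E_a\psi_{1/2}-\mathbb E_b\psi_{1/2}}$$
satisfies $\mathbb E_az=1$ and $\mathbb E_bz=0$. For $0<\tau\le1/6$, select
$$\hat u\in\operatorname*{Argmin}_{u\in\mathcal M}\Big\{\sum_{i\in B_u^+}z(X[i])+\sum_{i\in B_u^-}\big(1-z(X[i])\big)+\tau|B_u|\Big\}.\tag3$$
The procedure $\hat g$ applies $\psi_a$ on $B_{\hat u}^-$, $\psi_b$ on $B^+_{\hat u}$ and $\psi_*$ on $B_{\hat u}$.

Unless stated otherwise, we fix $\lambda$ with $k^{-1/2}<\lambda<1/2$ and take, for large $n$,
$$\ell=n^{-\lambda},\qquad\delta=\ell^k,\qquad\tau=1/\log n.\tag4$$
Since $k\lambda>2$, we have $n^2\delta\to0$.

### 2.3 Theoretical result

**Theorem 1.** *Under Assumption 1, let $\mathcal G\subset\mathcal F$ be nonempty, with interior $\mathcal G^\circ$ in $C^k$ and closure $\overline{\mathcal G}$ in $C^3$. Then, with $\sup\emptyset=0$,*
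$$r^*\sup_{\mathcal G^\circ}A\;\le\;\liminf_{n\to\infty} N^{3/4}\mathcal R_N(\mathcal G)\;\le\;\limsup_{n\to\infty} N^{3/4}\sup_{f\in\mathcal G}\mathcal S_f(\hat g)\;\le\; r^*\sup_{\overline{\mathcal G}}A<\infty.$$
*In particular, if $\mathcal G_\epsilon$ is the $C^k$ ball of radius $\epsilon$ around $f\in\mathcal F^\circ$, then*
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}N^{3/4}\mathcal R_N(\mathcal G_\epsilon)=\lim_{\epsilon\to0}\limsup_{n\to\infty}N^{3/4}\mathcal R_N(\mathcal G_\epsilon)=r^*A(f).$$

Three comments are in order.

- The procedure does not depend on $\mathcal G$, so it is locally minimax at this scale at every interior point of $\mathcal F$.
- The levels may equal $0$ or $1$, and no $\chi^2$ condition is imposed on $P_0,P_1$.
- For analytic $f$, we have $A(f)>0$ exactly when the graph is an arc of a parabola whose axis has a rational direction.

When the affine curvature of the boundary does not vanish, the exponent itself improves.

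**Theorem 2.** *Suppose that, in addition to Assumption 1,*
$$|5f'''^2-3f''f^{(4)}|\ge\kappa\quad\text{for all }f\in\mathcal F.\tag5$$
*Then $\mathcal R_N(\mathcal F)\lesssim N^{-\frac56+\frac1{6\sqrt k}+\epsilon}$ for every $\epsilon>0$. If $\mathcal F^\circ$ contains a polynomial of degree three, then $\mathcal R_N(\mathcal F)\gtrsim r^*N^{-5/6}$ for large $N$.*

### 2.4 Pixel centres close to a curve

Both theorems come from the following count.

**Theorem 3.** *Under Assumption 1, let $\delta$ be as in (4).*

1. *If $f_n\in\mathcal F$ and $f_n\to f$ in $C^3$ along a sequence of integers $n\to\infty$, then along this sequence*
$$\limsup\; n^{-1/2}|B_n(f_n,\delta)|\le A(f).$$
2. *Let $f\in\mathcal F$ and $\epsilon>0$. For all large $n$ there is $f_n$ with $\|f_n-f\|_{C^k}<\epsilon$ whose graph contains at least $(A(f)-\epsilon)\sqrt n$ pixel centres.*
3. *Under (5), $|B_n(f,\delta)|\lesssim n^{(1+\lambda)/3+\epsilon}$ for every $\epsilon>0$.*

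The factor $2/\sqrt3$ comes from the primes $2$ and $3$. The extremal configurations are stretched copies of the parabola $w=t(t+1)/6$, whose integer points have the generalized pentagonal numbers $0,1,2,5,7,12,\dots$ as ordinates.

## 3 The learning step

As in [4], the error of the learning step can be separated from that of the segmentation step. Suppose that $\hat g$ is run with substitutes computed independently of the image, on which we condition.

**Assumption 2.** The substitutes $\tilde z,\tilde\psi_a,\tilde\psi_b,\tilde\psi_*$ satisfy $|\tilde z|\le C_0$, $|\mathbb E_a\tilde z-1|\le\tau^2$ and $|\mathbb E_b\tilde z|\le\tau^2$. For $t\in\{a,b\}$, they satisfy $r(t,\tilde\psi_t)\le\mathcal L$ and $r(t,\tilde\psi_*)\le r^*+\tau$.

**Proposition 1.** *Under Assumptions 1 and 2, for all $0<\delta\le1$, $0<\tau\le1/6$ and $f\in\mathcal F$,*
$$N\mathcal S_f(\hat g)\le(r^*+C\tau)\,|B_n(f,\delta)|+C\tau^{-3}\delta^{-1/k}+N\mathcal L,$$
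*where $C$ depends only on $C_0$ and $\mathcal F$.*

The constant of Theorem 1 is therefore unchanged whenever $\mathcal L=o(N^{-3/4})$.

**Remark 1 (unknown levels).** Suppose that $P_0,P_1$ are known, that $\kappa\le f\le1-\kappa$ on $\mathcal F$, and that $\eta$ has a bounded density under $P_0+P_1$. The last condition holds for Gaussian laws with a common nonsingular covariance. Then $a$ and $b$ need not be known.

Indeed, the strips $y<\kappa/2$ and $y>1-\kappa/2$ lie on known sides of the boundary and do not affect the minimizer in (3). The averages of $\psi_{1/2}$ over their left halves give estimates $\hat a,\hat b\in[0,1]$. By Hoeffding's inequality, their errors are at most $\varepsilon=N^{-1/2}\log N$, except with probability $o(1/N)$. Compute the substitutes from $\hat a,\hat b$. The function $r(\cdot,\psi)$ is $2$-Lipschitz, and
$$r(a,\psi_{\hat a})\le\int|a-\eta|\,\mathbf 1_{|a-\eta|\le\varepsilon}\,d(P_0+P_1)\lesssim\varepsilon^2,$$
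with the same bound for $b$. So Assumption 2 holds with $\mathcal L\lesssim N^{-1}\log^2N$, and the proof of Proposition 1 applies to the remaining pixels. The left halves themselves are labelled with estimates taken from the right halves.

## 4 Application to explicit classes

**Corollary 1.** *Let $0<\kappa<\Lambda\le8$, $L>0$ and $k\ge5$. Let $\mathcal F$ consist of the $f\in C^k[0,1]$ with*
$$0<f<1,\qquad\kappa\le f''\le\Lambda,\qquad|f'''|\le3\kappa\Lambda,\qquad|f^{(j)}|\le L\quad(4\le j\le k).$$
*Then*
$$\lim_{n\to\infty}N^{3/4}\,\mathcal R_N(\mathcal F)=2r^*\sqrt{\Lambda/3}.$$

*Proof.* Let $f\in\overline{\mathcal F}$. In (1), $\omega_f^2=f''\le\Lambda$ if $v_1=0$, and $\omega_f^2=|f'''|/(3f''|v_1|)\le\Lambda$ otherwise. Conversely, for $\kappa<\Lambda'<\Lambda$ and small $c>0$, the function $c+\Lambda'(x-\frac12)^2/2$ lies in $\mathcal F^\circ$ and has $\omega^2\equiv\Lambda'$. Apply Theorem 1. ∎

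The limit depends on neither $k$ nor $L$. For pure pixels ($\{a,b\}=\{0,1\}$) and Gaussian laws with a common covariance at Mahalanobis distance $\Delta$, it equals $2\Phi(-\Delta/2)\sqrt{\Lambda/3}$.

**Remark 2.** This saturation is caused by alignment with the grid. Suppose that $f+t\in\mathcal F$ for $0\le t\le1/n$. The average of $|B_n(f+t,\delta)|$ over $t$ is at most $2N\delta$. With $\delta=N^{-k/(k+1)}$ and $\tau=1/6$, Proposition 1 then gives an average excess risk $O(N^{-k/(k+1)})$, the rate of a random design.

## 5 Conclusion

With the Hamming loss on a grid, the hardest boundaries are those that can pass through many pixel centres. Straight pieces cost $N^{-1/2}$, parabolic pieces with a rational axis cost $N^{-3/4}$, and cubic pieces cost at least $N^{-5/6}$. The second regime is determined here with its constant. In the third, the exponents of our two bounds meet only as $k\to\infty$. The results concern planar images, and we make no claim that (3) can be computed efficiently.

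## 6 Theoretical results

### 6.1 Proof of Proposition 1

We drop the tildes and put $H=\log|\mathcal M|$. Suppose that for each $u\in\mathcal M$, $Z_u$ is a sum of at most $D_u$ independent, centred, uniformly bounded variables. For $\mu>0$, Hoeffding's lemma gives $\mathbb E\exp\{c\mu(Z_u-\mu D_u)\}\le1$ with a constant $c>0$. Summing over $u$ and using Jensen's inequality,
$$\mathbb E\max_u(Z_u-\mu D_u)\le CH/\mu.\tag6$$

Let $\theta_i=\mathbf 1_{y_i\le f(x_i)}$ and
$$\operatorname{err}(u)=\sum_{i\in B_u^+}\theta_i+\sum_{i\in B_u^-}(1-\theta_i).$$
Choose $u_0\in\mathcal M$ within $\delta/2$ of $f$. Then $\operatorname{err}(u_0)=0$ and $b_0:=|B_{u_0}|\le|B_n(f,\delta)|$. The criterion (3) at $u$, minus its value at $u_0$, equals
$$\operatorname{err}(u)+\tau|B_u|-\tau b_0+\sum_ic_i(u)\big(z(X[i])-\theta_i\big).$$
Here $|c_i(u)|\le2$, and at most $D_u=\operatorname{err}(u)+|B_u|+b_0$ coefficients are nonzero. The mean of the last sum is at most $2\tau^2D_u$ in absolute value. The whole expression is nonpositive at $\hat u$, so (6) with $\mu=\tau^2$ gives
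$$\mathbb E\big[\operatorname{err}(\hat u)+\tau|B_{\hat u}|\big]\le\tau b_0+3\tau^2\,\mathbb ED_{\hat u}+CH\tau^{-2}.$$
As $\tau\le1/6$, it follows that
$$\mathbb E\operatorname{err}(\hat u)\le2\tau b_0+CH\tau^{-2},\qquad\mathbb E|B_{\hat u}|\le(1+12\tau)b_0+CH\tau^{-3}.\tag7$$

Let $W_i(\psi)\in[0,1]$ be the conditional excess error at pixel $i$, given $X$, when the test $\psi$ is used there. It depends only on $X[i]$ and has mean $r(\pi_i,\psi)$. Therefore
$$N\mathcal S_f(\hat g)\le N\mathcal L+\mathbb E\operatorname{err}(\hat u)+\mathbb E\sum_{i\in B_{\hat u}}W_i(\psi_*).$$
By (6) with $\mu=\tau$, the last term is at most $(r^*+2\tau)\mathbb E|B_{\hat u}|+CH/\tau$. We conclude with (7). ∎

### 6.2 A general lower bound

This is a version of Assouad's argument.

**Lemma 1.** *If the graph of some $f\in\mathcal G^\circ$ contains $J$ pixel centres, then $N\mathcal R_N(\mathcal G)\ge r^*J$.*

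*Proof.* These centres have distinct abscissas. Add to $f$ a small multiple of a polynomial taking prescribed values $\pm1$ at these abscissas. This produces, within $\mathcal G$, any pattern of weights $a,b$ on the $J$ pixels, and changes no other weight.

Draw the $J$ weights independently, each equal to $a$ with probability $\sigma^*$. The pairs $(X[i],Y[i])$ remain independent, and each of the $J$ pixels now has weight $t^*$. On such a pixel, any procedure errs with probability at least $R^*(t^*)$, while the average error of $g^*$ is $\sigma^*R^*(a)+(1-\sigma^*)R^*(b)$. The difference is $r^*$ by (2). The other pixels contribute nonnegative amounts. ∎

### 6.3 Reduction to parabolas

We use the determinant method of [1]. Lemma 2 follows Heath-Brown's version of it for points close to a curve [5]. Lemma 3 combines smooth parametrization, as in [13], with the shear and the polynomial basis that appear in [3]. Throughout, $n$ is large and $\epsilon>0$ is arbitrary.

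Cut $[0,1]$ into $O(1/\ell)$ closed intervals $I$ of length at most $\ell$. Let $T$ be the Taylor polynomial of degree $k-1$ of $f$ at the left end of $I$. For a suitable constant $C_1$, the *tube*
$$\Omega=\{(x,y):\ x\in I,\ |y-T(x)|\le C_1\delta\}$$
contains the centres of $B_n(f,\delta)$ lying over $I$. On $\Omega$ we have $|y-f(x)|\lesssim\delta$.

For $x_0\in I$, put $c_j=f^{(j)}(x_0)/j!$ and
$$\xi=x-x_0,\qquad V=y-c_0-c_1\xi,\qquad U=\xi+\frac{c_3}{2c_2^2}V,\qquad Q=U^2-\frac V{c_2}.$$
Let $n^{-1/2}\le h\le\ell$, so that $\delta\le h^4$. At the points of $\Omega$ with $|\xi|\le h$, Taylor's formula gives
$$V=c_2\xi^2+O(h^3),\qquad U=\xi+O(h^2),\qquad Q=\mu\xi^4+O(h^5+\delta),\tag8$$
where
$$\mu=\frac{5c_3^2-4c_2c_4}{4c_2^2}=\frac{5f'''^2-3f''f^{(4)}}{36f''^2}(x_0).$$
Let $\bar U,\bar V$ be the linear parts of $U,V$. The map $(\bar U,\bar V)$ has determinant one and bounded coefficients. The kernel of $\bar U$ is spanned by $\nu_f(x_0)$.

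**Lemma 2.** *The centres in $\Omega$ lie on an algebraic curve of degree at most $D=D(k,\lambda)$.*

*Proof.* Evaluate the $M=\binom{D+2}2$ monomials $m_1^im_2^j$, $i+j\le D$, at $M$ centres of $\Omega$. The determinant is an integer.

Put $\zeta=y-T(x)$. Each monomial is $n^{i+j}$ times a polynomial in $(\xi,\zeta)$ of bounded degree and with bounded coefficients, and $|\xi^i\zeta^j|\lesssim\ell^{i+kj}$ on $\Omega$. By the Cauchy–Binet formula the determinant is $O(n^{\Sigma_1}\ell^{\Sigma_2})$. Here $\Sigma_1=D(D+1)(D+2)/3$, and $\Sigma_2$ is the sum of the $M$ smallest values of $i+kj$ over pairs of nonnegative integers.

The number of pairs with $i+kj\le t$ is asymptotic to $t^2/(2k)$, so $\Sigma_2\sim\sqrt k\,D^3/3$ as $D\to\infty$. Since $\lambda\sqrt k>1$, we can fix $D$ with $\lambda\Sigma_2>\Sigma_1$. For large $n$ all these determinants vanish, so the monomials are linearly dependent on the centres in $\Omega$. ∎

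**Lemma 3.** *Let $G$ be an irreducible real polynomial of degree $e$, with $3\le e\le D$, and let $\rho=n\ell^2$. Then $G$ vanishes at $O(\rho^{1/3}n^\epsilon)$ centres in $\Omega$, uniformly in its coefficients.*

*Proof.* By (8), for a constant $C$ the map $\Psi=C^{-1}(U/\ell,\,V/\ell^2,\,Q/\ell^4)$ sends $\Omega\cap\{G=0\}$ into $[-1,1]^3$. The image is semialgebraic, of dimension at most one and of bounded complexity. The Yomdin–Gromov lemma (see [2, 13]) states that, for each $M$, such a set is covered by the images of boundedly many maps $\gamma:(0,1)\to[-1,1]^3$ whose derivatives up to order $M$ are bounded by one. The number of maps depends only on $M$ and on the complexity.

Fix a graded monomial order and a large integer $d$. Let $\mathcal B$ be the set of monomials in $(m_1,m_2)$ of degree at most $d$ that are not divisible by the leading monomial of $G$. Their number is $M=ed+O(1)$, and the sum of their degrees is $\Sigma=ed^2/2+O(d)$.

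Consider the integer determinant of $\mathcal B$ at $M$ centres of $\Omega\cap\{G=0\}$. By division, any polynomial of degree less than $j\le d$ agrees on $\{G=0\}$ with a combination of elements of $\mathcal B$ of degree less than $j$. Hence the determinant is unchanged if each monomial is replaced by a polynomial with the same leading homogeneous part.

A monomial of degree $j$ has leading part $n^j\sum_i\beta_i\bar U^i\bar V^{j-i}$ with $\beta_i=O(1)$. Replace it by
$$n^j\sum_i\beta_i\,U^{\,i-2\lfloor i/2\rfloor}\,Q^{\lfloor i/2\rfloor}\,V^{j-i}.$$
This is $\ell^{-1}\rho^j$ times a polynomial in $\Psi$ with bounded coefficients.

Suppose that the images of the $M$ centres lie in $\gamma(J)$, where $J$ is an interval of length $h=\rho^{-1/e}n^{-\epsilon}$. Taking divided differences in the parameter bounds the determinant by a constant times
$$\ell^{-M}\rho^{\Sigma}h^{M(M-1)/2}\le n^{O(d)-\epsilon e^2d^2/2}.$$
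For $d$ large and fixed, the determinant therefore vanishes when $n$ is large. So a nonzero combination of $\mathcal B$ vanishes at all the centres attached to $\gamma(J)$. It is not a multiple of $G$, and Bézout's theorem leaves at most $ed$ such centres. Finally, $O(1/h)$ pairs $(\gamma,J)$ cover the set. ∎

**Lines and conics.** A vertical line contains at most one centre of $\Omega$. Any other line contains at most two. Indeed, three would make a second divided difference of $f$ equal to $O(n^2\delta)=o(1)$, whereas it is at least $\kappa/2$.

An irreducible real conic through five centres is nonsingular and is determined by them. It thus has an equation in $(m_1,m_2)$ with integer coefficients of size $n^{O(1)}$. If it is not a parabola, completing squares maps its centres injectively to integer solutions, of size $n^{O(1)}$, of an equation
$$\beta_1u_1^2+\beta_2u_2^2=\beta_3,$$
where the $\beta_j$ are nonzero integers of size $n^{O(1)}$. Such an equation has $O_\epsilon((|\beta_1\beta_2\beta_3|P)^\epsilon)$ solutions of size at most $P$ [15, Lemma 3.5]. So the conic contains $O(n^\epsilon)$ centres.

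Now factor the curve of Lemma 2 in each of the $O(1/\ell)$ tubes. With at most
$$O\big(\ell^{-1}\rho^{1/3}n^\epsilon\big)=O\big(n^{(1+\lambda)/3+\epsilon}\big)\tag9$$
exceptions, the centres of $B_n(f,\delta)$ lie on parabolas with integer equations of size $n^{O(1)}$. There are $O(1)$ such parabolas per tube. For small $\epsilon$, the bound (9) is $o(\sqrt n)$.

### 6.4 Counting on parabolas

For each $v\in\mathcal V$ fix a sign and unimodular integer linear coordinates $(s,w)$, with $s=v_2m_1-v_1m_2$, $w(v)=1$ and coefficients at most $|v|$. Each of our parabolas has an axis direction $v\in\mathcal V$ and an equation
$$qw=\beta_2s^2+\beta_1s+\beta_0,\qquad\gcd(q,\beta_0,\beta_1,\beta_2)=1,\qquad\beta_2\ne0,\qquad 1\le q\le n^{O(1)}.\tag{10}$$
We put $\alpha=\beta_2/q$.

**Lemma 4.** *The number of integer solutions of (10) with $s$ in an interval of length $S$ is at most $S\sqrt{8/(3q)}+O(n^\epsilon)$.*

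*Proof.* Assume there is a solution, and translate $(s,w)$ so that it is the origin. For each prime power $p^j$ exactly dividing $q$, we must solve $s(\beta_2s+\beta_1)\equiv0\pmod{p^j}$, where $p$ does not divide both $\beta_1$ and $\beta_2$.

If $p\mid\beta_2$, the solutions form one class modulo $p^j$. Otherwise the congruence reads $s(s-s')\equiv0$ for some integer $s'$. Let $i$ be the $p$-adic valuation of $s'$.

- If $2i\ge j$, the solutions form one class modulo $p^{\lceil j/2\rceil}$.
- If $2i<j$, one of $s$ and $s-s'$ has valuation at most $i$, so the other has valuation at least $j-i\ge(j+1)/2$. The solutions lie in two classes modulo $p^{j-i}$.

In every case the solutions lie in at most two classes, of total density at most $p^{-j/2}\max(1,2/\sqrt p)$. Only $p=2$ and $p=3$ give a maximum larger than one, and $\frac2{\sqrt2}\cdot\frac2{\sqrt3}=\sqrt{8/3}$. By the Chinese remainder theorem and the divisor bound, the solutions lie in $O(n^\epsilon)$ arithmetic progressions of total density at most $\sqrt{8/(3q)}$. ∎

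We call *arc* a connected component of the intersection of a tube with one of its parabolas. There are $O(1)$ arcs per tube, since the tube is defined by polynomial inequalities of bounded degree. For an arc, let $J$ be its projection on the $x$-axis, $h$ the length of $J$, and $S$ the length of its range in $s$. The arc is *long* if $h\ge n^{-1/2}$.

**Lemma 5.** *An arc that is not long contains $O(n^\epsilon)$ centres. For a long arc and every $x_0\in J$, the directions of $v$ and $\nu_f(x_0)$ make an angle $O(\ell)$, and*
$$|\alpha|S^2=\big(1+O(\ell)\big)\frac{nh^2f''(x_0)}{2|v_2-v_1f'(x_0)|},\qquad|v_2-v_1f'(x_0)|\asymp|v|.\tag{11}$$
*Under (5) there are no long arcs.*

*Proof.* Parametrize the arc as $(x,y)=p_0+p_1t+p_2t^2$ for $t\in[0,1]$, with $s$ affine in $t$. Then $p_2=\alpha S^2v/n$. We use repeatedly that the coefficients of a polynomial of degree at most four are bounded by a constant times its supremum on $[0,1]$.

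Apply (8) at $x_0\in J$ with $h'=\max(h,n^{-1/2})$. The coefficient of $t^2$ in $V$ is $\bar V(p_2)=O(h'^2)$. The coefficient of $t^4$ in $Q$ is $\bar U(p_2)^2=O(h'^4)$. Hence $|p_2|\lesssim h'^2$. If the arc is not long, this gives $S^2/q\le|\alpha|S^2\lesssim1$, and Lemma 4 proves the first claim.

Let the arc be long. Then $\xi=\xi_0+\xi_1t+O(h^2)$ with $|\xi_1|=h+O(h^2)$. Comparing coefficients in (8) gives
$$\bar V(p_2)=c_2h^2\big(1+O(h)\big),\qquad\bar U(p_1)=\xi_1+O(h^2).$$
The coefficient of $t^3$ in $Q$ is $2\bar U(p_1)\bar U(p_2)=O(h^4)$, so $\bar U(p_2)=O(h^3)$. Thus $\bar U(v)/\bar V(v)=O(h)$. Since $\bar V(v)=v_2-v_1f'(x_0)$, these estimates give the angle bound and (11).

Finally, the coefficient of $t^4$ in $Q$ gives $\mu\xi_1^4=O(h^5+\delta)$. So $\mu=O(\ell+n^2\delta)=o(1)$, which (5) forbids. ∎

Combine Lemma 4 with (11), averaged over $x_0\in J$. A long arc contains at most
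$$\big(1+O(\ell)\big)\frac2{\sqrt3}\sqrt{\frac n{|\beta_2|}}\int_J\sqrt{\frac{f''}{|v_2-v_1f'|}}\,dx+O(n^\epsilon)\tag{12}$$
centres, and the integrand is $O(|v|^{-1/2})$.

To keep the constant, we must show that several parabolas cannot contribute over the same interval. Fix $K\ge1$, and call a long arc *principal* if $|v|\le K$ and $|\beta_2|\le K$.

**Lemma 6.** *For $n\ge n_0(K)$, the projections of two distinct principal arcs of a tube overlap in a length less than $n^{-1/2}$.*

*Proof.* Constants here may depend on $K$. Suppose the overlap has length at least $n^{-1/2}$. The two axes make an angle $O(\ell)$ and belong to a fixed finite set, so they are equal. Both arcs therefore use the same coordinates $(s,w)$.

On the graph of $T$ over the $\ell$-neighbourhood of $I$, (11) gives $|ds/dx|\asymp n$, and also $|dw/dx|\lesssim n$. So this graph has an equation $w=F(s)$ with $F'=O(1)$, and $|w-F(s)|\lesssim n\delta$ on $\Omega$.

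It follows that each arc has $S\asymp nh$. By (11), $|\alpha|\asymp1/n$, and so $q=|\beta_2|/|\alpha|\lesssim n$. It also follows that the two ranges in $s$ share an interval of length $\gtrsim\sqrt n$. On this interval, the difference $P(s)$ of the two quadratics giving $w$ is $O(n\delta)=o(1/n)$.

Use primes for the second arc. The coefficient of $s^2$ in $P$ is $o(n^{-2})$ and is a multiple of $1/(qq')$, so it is zero. Thus $\beta_2q'=\beta_2'q$, and $q,q'$ have a common multiple of size $O(n)$. At an integer $s$, the value $P(s)$ is then either zero or $\gtrsim1/n$ in absolute value. So $P$ vanishes at all the integers of the interval, and $P=0$. The two arcs lie on the same parabola and meet, hence they coincide. ∎

### 6.5 Proof of Theorem 3

**Part 3** follows from (9) and Lemma 5.

**Part 1.** Apply the preceding lemmas to $f_n$. The exceptions (9), the arcs that are not long and the terms $O(n^\epsilon)$ in (12) contribute $o(\sqrt n)$ in total. By (12), the long arcs that are not principal contribute $O(\sqrt{n/K})$.

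If $x$ lies in the projection of a principal arc with axis $v$, put
$$\omega_n(x)=\sqrt{\frac{f_n''(x)}{|v_2-v_1f_n'(x)|}},$$
and put $\omega_n(x)=0$ otherwise. By Lemma 5, for large $n$ the axis is determined by $x$, and $\omega_n$ is uniformly bounded. By Lemma 6, the overlaps have total length $O(\ell^{-1}n^{-1/2})=o(1)$. Therefore
$$n^{-1/2}|B_n(f_n,\delta)|\le\frac2{\sqrt3}\int_0^1\omega_n+O(K^{-1/2})+o(1).$$

If a given $v$ occurs at $x$ for infinitely many $n$, Lemma 5 and the convergence in $C^3$ show that $\nu_f(x)$ is parallel to $v$. Only finitely many $v$ can occur, so $\limsup\omega_n\le\omega_f$ pointwise. Apply Fatou's lemma and let $K\to\infty$.

**Part 2.** We first make $f$ parabolic on finitely many intervals, then move each parabola onto the lattice. We may take $\epsilon$ small.

*Step 1.* Let $E_v=\{x\in(0,1):\nu_f(x)\parallel v\}$ and $E=\bigcup_vE_v$. Almost every $x_0\in E$ is a Lebesgue point of $\omega_f$ and a non-isolated point of its set $E_v$. Fix such a point.

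Apply the linear forms $s,w$ to $(x,y)$. Near $x_0$ the graph of $f$ has an equation $w=F(s)$ with $F\in C^k$, and
$$F''=\pm\frac{f''}{(v_2-v_1f')^3}.\tag{13}$$
The derivative in $x$ of the right side is $\pm\det(v,\nu_f)/(v_2-v_1f')^4$. So the zeros of $F'''$ accumulate at our point, and by Rolle's theorem $F^{(3)},\dots,F^{(k)}$ all vanish there. The quadratic Taylor polynomial of $F$ thus defines a parabola with axis $v$, locally a graph $y=\varphi(x)$, such that $\varphi$ and $f$ have the same derivatives up to order $k$ at $x_0$.

Fix a smooth $\chi$ supported in $(-1,1)$ and equal to one on $[-1+\epsilon,1-\epsilon]$. Put $\chi_h(x)=\chi((x-x_0)/h)$. For all small $h$,
$$\|\chi_h(\varphi-f)\|_{C^k}<\frac\epsilon2,\qquad\int_{|x-x_0|\le(1-\epsilon)h}\omega_\varphi\ \ge\ (1-2\epsilon)\int_{|x-x_0|\le h}\omega_f.$$
By Vitali's covering theorem, finitely many disjoint intervals $[x_0-h,x_0+h]\subset(0,1)$ of this kind cover $E$ up to a set of measure $\epsilon$. They do not depend on $n$.

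*Step 2.* Take one of these intervals. In integer coordinates, its parabola is $w=\alpha(s-s_0)^2+w_0$, where $n\alpha$ is a nonzero constant. Let $M$ be the integer nearest to $(6|\alpha|)^{-1/2}$, and consider the parabola
$$s=\lfloor s_0\rfloor+Mt,\qquad w=\lfloor w_0\rfloor+\operatorname{sign}(\alpha)\,\frac{t(t+1)}6,\qquad t\in\mathbb R.$$
We have $6M^2|\alpha|\to1$ and $M/n\to0$. So over our interval it gives a graph $y=\varphi_n(x)$ with $\varphi_n\to\varphi$ in $C^k$.

Every integer $t\not\equiv1\pmod3$ gives a lattice point. Let $S$ be the length of the range of $s$ over $|x-x_0|\le(1-\epsilon)h$. The number of lattice points there is asymptotic to
$$\frac{2S}{3M}\sim S\sqrt{\frac{8|\alpha|}3}\sim\frac{2\sqrt n}{\sqrt3}\int_{|x-x_0|\le(1-\epsilon)h}\omega_\varphi.$$
In the last step we used $|ds|=n|v_2-v_1\varphi'|\,dx$ and, from (13), $2n|\alpha|=\varphi''/|v_2-v_1\varphi'|^3$.

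Put $f_n=f+\sum\chi_h(\varphi_n-f)$, the sum running over the chosen intervals. For large $n$, we have $\|f_n-f\|_{C^k}<\epsilon$, and the graph of $f_n$ contains at least $(A(f)-O(\epsilon))\sqrt n$ centres. Since $\epsilon$ is arbitrary, the proof is complete. ∎

### 6.6 Proof of Theorems 1 and 2

**Theorem 1.** The lower bound follows from Lemma 1 and part 2 of Theorem 3.

For the upper bound, choose $f_n\in\mathcal G$ maximizing $|B_n(f_n,\delta)|$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging in $C^3$. Part 1 of Theorem 3 then gives
$$\limsup\; n^{-1/2}|B_n(f_n,\delta)|\le\sup_{\overline{\mathcal G}}A,$$
and the right side is finite by (1). Apply Proposition 1 with $\mathcal L=0$, noting that $\tau^{-3}\delta^{-1/k}=n^\lambda\log^3n=o(\sqrt n)$ and $\sqrt n/N=N^{-3/4}$.

The function on directions that equals $|v|^{-1/2}$ at each $v\in\mathcal V$ and zero elsewhere is upper semicontinuous. By (1) and Fatou's lemma, $A$ is upper semicontinuous on $\overline{\mathcal F}$ for the $C^3$ norm. This gives the local statement.

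**Theorem 2.** Proposition 1 and part 3 of Theorem 3 give $N\mathcal R_N(\mathcal F)\lesssim n^{(1+\lambda)/3+\epsilon}$, because $\lambda<(1+\lambda)/3$. Taking $\lambda$ close to $k^{-1/2}$ proves the upper bound.

Now let $f\in\mathcal F^\circ$ be a cubic polynomial with leading coefficient $c$. Let $M$ be the integer nearest to $(n^2/|c|)^{1/3}$. Along the graph of $f$, the coordinate $m_2$ is a cubic polynomial in $t=m_1/M$ whose leading coefficient tends to $\pm1$. Round its four coefficients to the nearest integers.

Since $t$ is an affine function of $x$ with coefficients $O(n^{1/3})$, this changes $f$ by $n^{-1}\big(o(n)+O(n^{2/3})\big)=o(1)$ in $C^k$. The new function lies in $\mathcal F^\circ$ for large $n$. Its graph contains a pixel centre for each integer $t$ with $0\le Mt<n$, hence $\gtrsim n^{1/3}$ centres. Lemma 1 gives $\mathcal R_N(\mathcal F)\gtrsim r^*N^{-5/6}$. ∎

## References

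[1] E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.*, 59:337–357, 1989.

[2] D. Burguet. A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.*, 168:291–316, 2008.

[3] M. Chen, Y. Xi and X. Yang. Lattice points on strictly convex $C^4$ graphs. arXiv:2612.42159, 2026.

[4] R. Girard. Plugin procedure in segmentation and application to hyperspectral image segmentation. arXiv:1002.3744, 2010.

[5] D. R. Heath-Brown. Sums and differences of three $k$th powers. *J. Number Theory*, 129:1579–1594, 2009.

[6] M. N. Huxley. The integer points in a plane curve. *Funct. Approx. Comment. Math.*, 37:213–231, 2007.

[7] A. Ivić, J. Koplowitz and J. Žunić. On the number of digital convex polygons inscribed into an $(m,m)$-grid. *IEEE Trans. Inform. Theory*, 40:1681–1686, 1994.

[8] V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Math. Z.*, 24:500–518, 1926.

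[9] K. Kim and I. Ohn. Rate-optimal neural boundary detection from unlabeled noisy images. arXiv:2606.00715, 2026.

[10] E. Kolaczyk, J. Ju and S. Gopal. Multiscale, multigranular statistical image segmentation. *J. Amer. Statist. Assoc.*, 100:1358–1369, 2005.

[11] A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86, 1959.

[12] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Lecture Notes in Statistics 82, Springer, 1993.

[13] J. Pila and A. J. Wilkie. The rational points of a definable set. *Duke Math. J.*, 133:591–616, 2006.

[14] H. P. F. Swinnerton-Dyer. The number of lattice points on a convex curve. *J. Number Theory*, 6:128–135, 1974.

[15] R. C. Vaughan and T. D. Wooley. Further improvements in Waring's problem. *Acta Math.*, 174:147–240, 1995.
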